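\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\olog}{\overline{\log}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Functional Sequential Treatment Allocation with Covariates:\\ A Short Proof of Near Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kock, Preinerstorfer and Veliyev proved that a binned upper-confidence-bound policy is near minimax optimal when treatments are ranked by a functional of their conditional outcome distributions. We give short proofs of their upper and lower bounds, both for expected regret and for the expected number of suboptimal assignments. The upper bounds follow from one second-moment inequality that holds at every covariate value, and the lower bounds from one variance computation. The resulting bounds are sharper than the original ones and need fewer assumptions.
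\end{abstract}

\noindent\textbf{Keywords}: Bandits with Covariates, Functional Targets, Margin Condition, Upper Confidence Bounds, Minimax Regret.

\section{Introduction}

In a bandit problem with covariates, a decision maker learns which treatment suits which subject while the subjects are being treated. For treatments ranked by a H\"older continuous conditional mean, the minimax rates under a margin condition are due to \cite{RZ} and \cite{PR}. \cite{KPV}, henceforth KPV, replaced the mean by a general functional, such as a quantile or a welfare measure. Their main result is that their F-UCB policy is minimax rate optimal up to a logarithmic factor. It consists of the upper bounds in their Theorems~3.7 and~3.8 and the lower bounds in their Theorem~3.9.\footnote{Theorem numbers and descriptions of proofs in KPV refer to the arXiv version of January 2020.}

The proof is long. For the upper bound, KPV extend an argument of \cite{RZ} and \cite{PR} that proceeds bin by bin. Bins are sorted into three classes, treatments are sorted into two classes within each well-behaved bin, and those bins are then ordered by their gaps. Bounds for the individual bins are imported from \cite{KPV0} by conditioning on the arrival pattern. The lower bound tracks Kullback-Leibler divergences along the adaptively collected history and then optimizes over the amount of exploration. A further lemma converts between regret and suboptimal assignments.

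The purpose of this article is to prove the whole result without these steps. We fix a covariate value $x$ and ask how a subject with this covariate would be treated if it arrived at a uniformly chosen time. Under F-UCB, its regret has a small second moment, \emph{whatever $x$ is}. Integrating against the margin condition gives both upper bounds. Under any policy, and on average over a suitable family of distributions, it is treated wrongly with probability at least $3/8$ whenever the treatments differ at $x$. Integrating gives both lower bounds. The only result we quote without proof is the Dvoretzky-Kiefer-Wolfowitz inequality.

Several ingredients are known. The way we count assignments is that of \cite{ACF}. Integrating a pointwise bound against the margin condition is how \cite{AT} analyze plug-in classifiers, and \cite{SK} do this round by round for an elimination policy. Closest to our upper bound are two analyses of nearest-neighbor UCB policies for the mean. \cite{RMB} combine local assignment counts with a multiscale cover of the covariate space, and \cite{Zhao} integrate the gap of each treatment against the expected density of its assignments. What we add is that for a binned policy the counting argument, applied to the gaps at $x$, already gives a second-moment bound at $x$, and that this one bound is all the margin condition needs. Our lower bound is an instance of the method of \cite{Assouad}. It uses signed bumps as in \cite{AT} and \cite{RZ}, placed on the line segment of distributions used by KPV. That bandit feedback can be ignored in such lower bounds was observed by \cite{PR}, \cite{RMB} and \cite{SK}, who appeal to lower bounds for classification. We compute the bound directly.

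Section~\ref{sec:setup} describes the model and expresses both performance criteria as integrals over $x$. Section~\ref{sec:FUCB} contains the policy and the results. All proofs are in the appendices.

\section{The setup and a representation of expected regret}\label{sec:setup}

We use the model of KPV. Subject $t$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_t=(Y_{1,t},\dots,Y_{K,t})\in[a,b]^K$, where $K\ge2$. The pairs $(Y_t,X_t)$, $t\in\N$, are i.i.d.\ with law $\P_{Y,X}$, and $X_t$ has law $\P_X$. The randomizations $G_t$ are i.i.d.\ and independent of these pairs. Given the horizon $n$, a policy $\pi$ assigns subject $t$ to treatment $\pi_{n,t}(X_t,Z_{t-1},G_t)$. Here $\pi_{n,t}$ is measurable, and $Z_{t-1}$ lists the covariates, randomizations and observed outcomes of the earlier subjects.

Let $D_{cdf}([a,b])$ be the set of cdfs of distributions on $[a,b]$, and fix a non-empty subset $\mathscr D$. The conditional cdf of $Y_{i,t}$ given $X_t=x$ is denoted by $F^i(\cdot,x)$. \emph{We only consider laws $\P_{Y,X}$ with $F^i(\cdot,x)\in\mathscr D$ for all $i$ and $x$.} Treatments are ranked by a functional $\T:D_{cdf}([a,b])\to\R$.

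\begin{assumption}\label{as:lip}
For some $C>0$, we have $|\T(F)-\T(G)|\le C\|F-G\|_\infty$ whenever $F\in\mathscr D$ and $G\in D_{cdf}([a,b])$.
\end{assumption}

\begin{assumption}\label{as:mb}
For each sample size, the value of $\T$ at the empirical cdf is a Borel function of the sample.
\end{assumption}

\begin{assumption}\label{as:holder}
For some $\gamma\in(0,1]$ and $L>0$, we have $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|x-x'\|^\gamma$ for all $i$, $x$ and $x'$, where $\|\cdot\|$ is the Euclidean norm.
\end{assumption}

The next condition is needed for the lower bounds only.

\begin{assumption}\label{as:segment}
Assumption~\ref{as:lip} holds, and there are cdfs $H_1,H_2$ and a $c_->0$ such that $J_\tau:=\tau H_1+(1-\tau)H_2$ lies in $\mathscr D$ for all $\tau\in[0,1]$, and $\T(J_{\tau'})-\T(J_\tau)\ge c_-(\tau'-\tau)$ for $0\le\tau\le\tau'\le1$.
\end{assumption}

Write $f_i(x):=\T(F^i(\cdot,x))$, and let $\Delta_i(x):=\max_k f_k(x)-f_i(x)$ be the gap of treatment $i$ at $x$. Under Assumptions~\ref{as:lip} and~\ref{as:holder}, the gaps are continuous and take values in $[0,C]$. With $n$ fixed, let $\pi_t(x):=\pi_{n,t}(x,Z_{t-1},G_t)$ be the treatment that subject $t$ would receive if its covariate were $x$. The regret and the number of suboptimal assignments are
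\[
R_n(\pi):=\sum_{t=1}^n\Delta_{\pi_t(X_t)}(X_t),\qquad S_n(\pi):=\sum_{t=1}^n\one\{\Delta_{\pi_t(X_t)}(X_t)>0\}.
\]
We study both through the quantities
\[
w_i(x):=\frac1n\sum_{t=1}^n\P(\pi_t(x)=i),\qquad r(x):=\sum_{i=1}^K w_i(x)\Delta_i(x),\qquad q(x):=\sum_{i:\Delta_i(x)>0}w_i(x).
\]
The weights $w_i(x)$ sum to one. Since $X_t$ is independent of $(Z_{t-1},G_t)$, Fubini's theorem gives
\begin{equation}\label{eq:rep}
\E[R_n(\pi)]=n\int r\,d\P_X\qquad\text{and}\qquad\E[S_n(\pi)]=n\int q\,d\P_X .
\end{equation}

\section{The F-UCB policy with covariates}\label{sec:FUCB}

The F-UCB policy $\bar\pi$ of KPV takes as inputs a number $\beta>2$ and a finite partition of $[0,1]^d$ into Borel sets, called bins.

\medskip\noindent\textbf{Policy $\bar\pi$.} Suppose the current subject is the $m$-th to fall into its bin. If $m\le K$, assign treatment $m$. Otherwise, assign the smallest $i$ that maximizes the index
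\[
\T(\hat F_{i,s_i})+C\,u(m,s_i),\qquad\text{where}\quad u(m,s):=\sqrt{\beta\log(m)/(2s)} .
\]
Here $s_i$ is the number of earlier subjects in this bin who received treatment $i$, and $\hat F_{i,s_i}$ is the empirical cdf of their outcomes.

\subsection{An upper bound for $\bar\pi$ at a fixed covariate value}

All our upper bounds come from the following inequality. We write $\olog(z):=\max(1,\log z)$ and $c_\beta:=C\sqrt{2\beta+(\beta+2)/(\beta-2)}$.

\begin{theorem}\label{thm:point}
Let Assumptions~\ref{as:lip}--\ref{as:holder} hold, and let $B$ be a bin with diameter $V_B$ and probability $p_B:=\P_X(B)>0$. Then, for every $n\in\N$ and every $x\in B$, the weights of $\bar\pi$ satisfy
\begin{equation}\label{eq:point}
\Big(\sum_{i=1}^K w_i(x)\Delta_i(x)^2\Big)^{1/2}\le c_\beta\sqrt{\frac{K\,\olog(np_B)}{np_B}}+2CLV_B^\gamma .
\end{equation}
\end{theorem}

By the Cauchy-Schwarz inequality, the left side of \eqref{eq:point} is at least $r(x)$. Equation~\eqref{eq:rep} therefore yields the next result.

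\begin{corollary}\label{cor:partition}
Under Assumptions~\ref{as:lip}--\ref{as:holder}, for every partition and every $n\in\N$,
\[
\E[R_n(\bar\pi)]\le\sum_{B:p_B>0}\Big[c_\beta\sqrt{Knp_B\,\olog(np_B)}+2CLV_B^\gamma np_B\Big].
\]
\end{corollary}

This is Theorem~3.1 of KPV, with the same constants but without their requirement that $\mathscr D$ be convex. Convexity is not needed because we never evaluate $\T$ at a bin average of the conditional cdfs.

\subsection{Near optimality under the margin condition}

From now on, the bins are the $P^d$ cubes of side length $1/P$, where $P:=\lceil n^{1/(2\gamma+d)}\rceil$. Set $\eps_n:=n^{-\gamma/(2\gamma+d)}$. Since $z\le\lceil z\rceil\le2z$ for $z\ge1$, we have
\begin{equation}\label{eq:P}
\eps_n/2\le P^{-\gamma}\le\eps_n,\qquad P^d/n\le2^d\eps_n^2,\qquad P^{-(2\gamma+d)}\le1/n .
\end{equation}
Let $\Delta(x)$ be the smallest positive number among $\Delta_1(x),\dots,\Delta_K(x)$, with $\Delta(x):=0$ if there is none. This is the difference between the best and the second best treatment as KPV define them.

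\begin{assumption}\label{as:margin}
For some $\alpha\in[0,1)$ and $C_0>0$, we have $\P_X(0<\Delta\le\delta)\le C_0\delta^\alpha$ for all $\delta\in(0,1]$.
\end{assumption}

KPV take $\alpha\in(0,1)$. We also allow $\alpha=0$, in which case the condition is void for $C_0\ge1$. The next two theorems make up the main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:lip}--\ref{as:holder} and~\ref{as:margin} hold, and let $\P_X$ have a Lebesgue density on $[0,1]^d$ that is at least $\underline c>0$. Put $c_1:=c_\beta(2^d/\underline c)^{1/2}+2CLd^{\gamma/2}$ and $c_2:=\max(1,C_0)/(1-\alpha)$. Then, for every $n\in\N$,
\begin{align*}
\E[R_n(\bar\pi)]&\le c_2\,c_1^{1+\alpha}\,[K\,\olog(n)]^{\frac{1+\alpha}2}\,n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d}},\\
\E[S_n(\bar\pi)]&\le c_2\,c_1^{\alpha}\,[K\,\olog(n)]^{\frac{\alpha}2}\,n^{1-\frac{\alpha\gamma}{2\gamma+d}}.
\end{align*}
\end{theorem}

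This implies Theorems~3.7 and~3.8 of KPV, in which $K\,\olog(n)$ has the larger exponents $1$ and $\alpha/(1+\alpha)$. Those theorems also assume that $\mathscr D$ is convex and that the density is bounded from above.

\begin{theorem}\label{thm:lower}
Let $K=2$, let Assumption~\ref{as:segment} hold, and let $\gamma\in(0,1]$ and $\alpha\in[0,1)$. Put $L:=17^{-1/2}$ and $C_0:=8d(2c_-L)^{-\alpha}$. Then, for every policy $\pi$, every distribution of the randomizations and every $n\in\N$,
\[
\sup\E[R_n(\pi)]\ge\frac{3c_-L}{64(d+1)}\,n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d}}
\qquad\text{and}\qquad
\sup\E[S_n(\pi)]\ge\frac3{16}\,n^{1-\frac{\alpha\gamma}{2\gamma+d}} .
\]
The suprema run over the laws $\P_{Y,X}$ with uniform $\P_X$ that satisfy Assumptions~\ref{as:holder} and~\ref{as:margin} with these parameters.
\end{theorem}

This implies Theorem~3.9 of KPV, which has the same class of laws and the same rates. Their constant for $S_n$ is $1/32<3/16$. Their constant for $R_n$ is, for $\alpha\in(0,1)$,
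\[
\frac{1}{64^{1+1/\alpha}(C_0+1)^{1/\alpha}}\le\frac{1}{64^2\,C_0^{1/\alpha}}=\frac{2c_-L}{64^2(8d)^{1/\alpha}}<\frac{3c_-L}{64(d+1)} .
\]

\begin{remark}[Results without the margin condition]
The other results of KPV follow as well.
\begin{enumerate}
\item Corollary~\ref{cor:partition}, the inequality $\sum_B\sqrt{p_B}\le P^{d/2}$ and \eqref{eq:P} give, for arbitrary $\P_X$,
\[
\E[R_n(\bar\pi)]\le(2^{d/2}c_\beta+2CLd^{\gamma/2})\sqrt{K\,\olog(n)}\;n\eps_n .
\]
This contains their Corollary~3.2.
\item Theorem~\ref{thm:lower} with $\alpha=0$ gives a lower bound of order $n\eps_n$. This removes the arbitrarily small loss in the exponent in their Theorem~3.3. Letting $\gamma\to0$ for fixed $n$ then shows that maximal expected regret is linear under mere equicontinuity, which is their Theorem~2.5.
\item If a policy ignores covariates, its weights are constant, and \eqref{eq:rep} gives $\E[R_n(\pi)]\ge n\min_i\int\Delta_i\,d\P_X$. This yields their Theorem~2.7.
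\end{enumerate}
\end{remark}

\section{Conclusion}

The near minimax optimality of F-UCB can be established one covariate value at a time. The analysis of the policy then makes no reference to the margin condition, and the margin condition is used without reference to how the policy works. In particular, the proof of Theorem~\ref{thm:upper} gives bounds for any policy for which $\sum_iw_i\Delta_i^2$ is uniformly small.

\appendix
\section*{Appendices}

\section{Auxiliary results}

We use the Dvoretzky-Kiefer-Wolfowitz inequality with the constant of \cite{Massart}: if $\hat F_s$ is the empirical cdf of $s$ i.i.d.\ draws from an arbitrary cdf $F$, then
\begin{equation}\label{eq:DKW}
\P(\|\hat F_s-F\|_\infty>u)\le2e^{-2su^2}\qquad\text{for every }u>0 .
\end{equation}
It applies within a bin because of the following case of the optional skipping theorem of \cite{Doob}, whose proof we include. For a bin with $p_B>0$, let $F_B^i:=p_B^{-1}\int_BF^i(\cdot,x)\,d\P_X(x)$ be the cdf of $Y_{i,t}$ given $X_t\in B$.

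\begin{lemma}\label{lem:skip}
Fix $n$, a bin $B$ with $p_B>0$, and a treatment $i$. The successive outcomes that $\bar\pi$ observes from treatment $i$ in $B$ are an initial segment of an infinite i.i.d.\ sequence with cdf $F_B^i$.
\end{lemma}

\begin{proof}
The function $\bar\pi_t(\cdot)$ is constant on $B$ and determined by the data before time $t$. Select time $t$ if $X_t\in B$ and, in addition, either $t>n$ or $\bar\pi_t=i$ on $B$. Almost surely there are infinitely many selected times $\tau_1<\tau_2<\dots$, and the observed outcomes are an initial segment of $W_s:=Y_{i,\tau_s}$. Let $A$ be an event determined by $W_1,\dots,W_{s-1}$. Then $A\cap\{\tau_s=t\}=A_t\cap\{X_t\in B\}$ for an event $A_t$ determined by the data before time $t$. Hence
\[
\P(A,\ \tau_s=t,\ W_s\le y)=\P(A_t)\,p_B\,F_B^i(y)=\P(A,\ \tau_s=t)\,F_B^i(y).
\]
Summing over $t$ shows that $W_s$ has cdf $F_B^i$ and is independent of its predecessors.
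\end{proof}

\section{Proofs of results in Section~\ref{sec:FUCB}}

\subsection{Proof of Theorem~\ref{thm:point}}

Fix $x\in B$, a treatment $i$, and a treatment $k$ with $\Delta_k(x)=0$. Put $p:=p_B$, $\eta:=CLV_B^\gamma$ and $g_i:=\max(\Delta_i(x)-2\eta,0)\le C$. Let $N$ be the number of subjects $t\le n$ that fall into $B$, and let $N_i$ be the number of these that receive treatment $i$. Since $\bar\pi_t(\cdot)$ is constant on $B$ and independent of $X_t$,
\begin{equation}\label{eq:count}
\E N_i=np\,w_i(x).
\end{equation}

\medskip\noindent\textbf{Step 1: Estimation errors.}
For $l\in\{i,k\}$, let $\hat F_{l,s}$ be the empirical cdf of the first $s$ terms of the sequence that Lemma~\ref{lem:skip} provides for treatment $l$. Call an integer $m\ge2$ \emph{exceptional} if $\|\hat F_{l,s}-F_B^l\|_\infty>u(m,s)$ for some $l\in\{i,k\}$ and some $1\le s<m$. By \eqref{eq:DKW} and a union bound, the number $D$ of exceptional integers satisfies
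\[
\E D\le\sum_{m\ge2}4m^{1-\beta}\le\frac4{\beta-2}.
\]
Assumption~\ref{as:holder} gives $\|F_B^l-F^l(\cdot,x)\|_\infty\le LV_B^\gamma$. If $m$ is not exceptional, Assumption~\ref{as:lip} with $F=F^l(\cdot,x)$ therefore yields
\begin{equation}\label{eq:conf}
|\T(\hat F_{l,s})-f_l(x)|\le C\,u(m,s)+\eta\qquad\text{for }l\in\{i,k\}\text{ and }1\le s<m .
\end{equation}

\medskip\noindent\textbf{Step 2: Counting assignments.}
Suppose that the $m$-th subject in $B$ receives treatment $i$, that $s\ge1$ earlier subjects in $B$ did so too, and that $m$ is not exceptional. Then $m>K$, so the index of $i$ is at least that of $k$. By \eqref{eq:conf}, this forces
\[
f_k(x)-\eta\le f_i(x)+\eta+2C\,u(m,s),\qquad\text{and hence}\qquad s\,g_i^2\le2\beta C^2\log m .
\]
Here $m\le N$, and each value of $s$ occurs at most once. At most $1+D$ assignments of $i$ are not of this kind. Thus, with $\log^+z:=\log\max(1,z)$,
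\begin{equation}\label{eq:path}
g_i^2N_i\le2\beta C^2\log^+N+C^2(1+D).
\end{equation}

\medskip\noindent\textbf{Step 3: Taking expectations.}
Let $y:=\max(e,np)$. The tangent to the logarithm at $y$ is non-negative on $[0,\infty)$, so $\log^+N\le\log y-1+N/y$. As $\E N=np\le y$, we get $\E\log^+N\le\log y=\olog(np)$. Now \eqref{eq:count} and \eqref{eq:path} give
\[
w_i(x)\,g_i^2\le c_\beta^2\,\olog(np)/(np).
\]
Sum over $i$. Since $\Delta_i(x)\le g_i+2\eta$, the triangle inequality for the $L^2$-norm with probability weights $w_i(x)$ proves \eqref{eq:point}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Every bin has $\underline cP^{-d}\le p_B\le1$ and $V_B=\sqrt d/P$. By Theorem~\ref{thm:point} and \eqref{eq:P},
\[
\sum_{i=1}^Kw_i\Delta_i^2\le\varrho^2\quad\text{on }[0,1]^d,\qquad\text{where }\varrho:=c_1\sqrt{K\,\olog(n)}\;\eps_n .
\]
Where $\Delta=0$, both $r$ and $q$ vanish. Elsewhere we have $q\le1$ and, by the Cauchy-Schwarz inequality, $r\le\varrho$. Because every positive gap is at least $\Delta$, we also have $\Delta r\le\varrho^2$ and $\Delta q\le r\le\varrho$. So $r/\varrho$ and $q$ are both at most $\min(1,\varrho/\Delta)$.

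The margin condition holds for all $\delta>0$ once $C_0$ is replaced by $\max(1,C_0)$. Therefore
\[
\int_{\{\Delta>0\}}\min(1,\varrho/\Delta)\,d\P_X=\int_0^1\P_X(0<\Delta\le\varrho/z)\,dz\le\max(1,C_0)\int_0^1(\varrho/z)^\alpha dz=c_2\varrho^\alpha .
\]
By \eqref{eq:rep}, $\E[R_n(\bar\pi)]\le c_2n\varrho^{1+\alpha}$ and $\E[S_n(\bar\pi)]\le c_2n\varrho^\alpha$, as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Step 1: A family of distributions.}
Put $h:=1/P$ and $M:=\lceil P^{d-\alpha\gamma}\rceil\le P^d$, so that $h^{\alpha\gamma}\le Mh^d\le2h^{\alpha\gamma}$. Let $Q_1,\dots,Q_M$ be the interiors of $M$ of the cubes, and let $Q$ be their union. For $\sigma\in\{-1,1\}^M$ define
\[
\varphi_j(x):=Lh^{\gamma-1}\operatorname{dist}(x,\R^d\setminus Q_j),\qquad v_\sigma:=\sum_{j=1}^M\sigma_j\varphi_j,\qquad\varphi:=\sum_{j=1}^M\varphi_j=|v_\sigma|\le\frac{Lh^\gamma}2 .
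\]
Generate the data independently across $t$ as follows. Draw $X_t$ uniformly, and then a sign $\xi_t$ that equals $1$ with probability $1/2+v_\sigma(X_t)$. Independently of these and of each other, draw $Y_{1,t}\sim J_{1/2}$, $U_t\sim H_1$, $U_t'\sim H_2$ and $G_t$. Set $Y_{2,t}:=U_t$ if $\xi_t=1$, and $Y_{2,t}:=U_t'$ otherwise.

Then $F^1(\cdot,x)=J_{1/2}$ and $F^2(\cdot,x)=J_{1/2+v_\sigma(x)}$ lie in $\mathscr D$. By Assumption~\ref{as:segment}, $\Delta\ge c_-\varphi>0$ on $Q$, while $\Delta=0$ off $Q$. On $Q_j$, the best treatment is $2$ if $\sigma_j=1$, and $1$ if $\sigma_j=-1$.

\medskip\noindent\textbf{Step 2: The H\"older and margin conditions.}
The function $v_\sigma$ is Lipschitz with constant $Lh^{\gamma-1}$. This is clear for two points $x,x'$ in the same $Q_j$. Otherwise the segment joining them contains a point $x''\notin Q$, and
\[
|v_\sigma(x)|+|v_\sigma(x')|\le Lh^{\gamma-1}(\|x-x''\|+\|x''-x'\|)=Lh^{\gamma-1}\|x-x'\|.
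\]
Together with $|v_\sigma|\le Lh^\gamma/2$, this gives
\[
|v_\sigma(x)-v_\sigma(x')|\le Lh^\gamma\min(1,\|x-x'\|/h)\le L\|x-x'\|^\gamma .
\]
As $\|J_\tau-J_{\tau'}\|_\infty\le|\tau-\tau'|$, Assumption~\ref{as:holder} holds.

For $0\le z\le1/2$, the part of $Q_j$ where $\varphi>Lh^\gamma z$ is a cube of relative volume $(1-2z)^d$. Hence the mean of $\varphi$ over $Q$ is $Lh^\gamma/(2(d+1))$. Also, for every $z>0$, the fraction of $Q$ where $\varphi\le Lh^\gamma z$ is at most $\min(1,2dz)\le(2dz)^\alpha$. Assumption~\ref{as:margin} follows:
\[
\P_X(0<\Delta\le\delta)\le2h^{\alpha\gamma}\Big(\frac{2d\delta}{c_-Lh^\gamma}\Big)^\alpha=2(4d)^\alpha(2c_-L)^{-\alpha}\delta^\alpha\le C_0\delta^\alpha .
\]

\medskip\noindent\textbf{Step 3: No sign can be learned.}
Fix $j$ and all coordinates of $\sigma$ but the $j$-th. Let $\P_+$, $\P_-$ and $\P_0$ be the joint laws of \emph{all} variables of Step~1 for $t\le n$, observed or not, when $\sigma_j$ is set to $1$, $-1$ and $0$. These laws do not depend on the policy, and
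\[
\Lambda_\pm:=\frac{d\P_\pm}{d\P_0}=\prod_{t=1}^n\big(1\pm2\xi_t\varphi_j(X_t)\big).
\]
Under $\P_0$ the factors are independent and have mean $1$. By \eqref{eq:P}, each has variance $4\int\varphi_j^2\,dx\le L^2h^{2\gamma+d}\le1/(17n)$. So $\operatorname{Var}_0(\Lambda_\pm)\le e^{1/17}-1\le1/16$, and every event $A$ satisfies
\[
|\P_\pm(A)-\P_0(A)|=|\operatorname{Cov}_0(\Lambda_\pm,\one_A)|\le\tfrac14\cdot\tfrac12 .
\]
In particular, for every $t\le n$ and $x\in Q_j$,
\begin{equation}\label{eq:test}
\P_+(\pi_t(x)=1)+\P_-(\pi_t(x)=2)\ge\tfrac34 .
\end{equation}

\medskip\noindent\textbf{Step 4: Averaging.}
The two terms in \eqref{eq:test} are the probabilities of a suboptimal assignment at $x$. Average over $t$ and over the remaining signs. For every $x\in Q$, the mean of $q(x)$ over $\sigma\in\{-1,1\}^M$ is then at least $3/8$. Since $r=\Delta q\ge c_-\varphi q$ and $\varphi$ does not depend on $\sigma$, the mean of $r(x)$ is at least $3c_-\varphi(x)/8$. Finally, $\P_X(Q)\ge h^{\alpha\gamma}$ and $h^\gamma\ge\eps_n/2$, so \eqref{eq:rep} gives
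\begin{align*}
\max_\sigma\E[S_n(\pi)]&\ge\frac38\,nh^{\alpha\gamma}\ge\frac3{16}\,n\eps_n^\alpha,\\
\max_\sigma\E[R_n(\pi)]&\ge\frac38\,nh^{\alpha\gamma}\,\frac{c_-Lh^\gamma}{2(d+1)}\ge\frac{3c_-L}{64(d+1)}\,n\eps_n^{1+\alpha}.
\end{align*}
These are the two claimed bounds.\qed

\end{document}
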